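# Convergence of Linear and Neural Temporal Difference Learning to a Single Point without Ergodicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Tabular temporal difference (TD) learning converges as long as every state keeps receiving updates. With function approximation, convergence theorems ask for much more, typically an ergodic Markov chain. Even for ergodic chains, Wang and Zhang (2026) leave open whether the weights of linear TD with arbitrary features converge to a single point. We answer their question and then remove ergodicity, for linear and nonlinear approximators on a finite state space. The states may be visited with arbitrary frequencies, in an order that adapts to the learner. Linear TD with arbitrary features converges almost surely to a point whenever it can represent the values of the states that keep being updated. Unmodified TD with a wide smooth network of any depth converges, with high probability, to a point at which those values are exactly right. The required width is finite and depends on no horizon, mixing time or visitation frequency. The main tool is a dimension-free construction of one Lyapunov function for all states, under a constant rank condition that allows linearly dependent features.

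## 1. Introduction

The classical guarantee for tabular TD learning (Sutton, 1988) needs no stationary distribution. It is enough that the learning rates spent on each state add up to infinity (Jaakkola et al., 1994; Tsitsiklis, 1994). The guarantee of Tsitsiklis and Van Roy (1997) for linear TD needs linearly independent features and an ergodic chain. Together, these make the mean update contract in every direction.

Wang and Zhang (2026) drop linear independence, motivated in part by continual learning and by features that come from neural networks. They prove that the weights approach the set of TD fixed points. They ask whether the weights converge to one point of that set, and they name almost sure convergence of neural TD as a further goal.

Their motivation also argues against ergodicity. A continual learner may follow a curriculum, change its behavior, or leave some states alone for longer and longer periods. The states that it currently visits constrain only some directions of the weight space. Degeneracy is therefore present even with independent features, and the unconstrained directions change over time. There is no mean ODE to analyze. For a neural network there is a further difficulty: linearization errors can accumulate over an infinite horizon, and no uniform contraction absorbs them.

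This work proves weight convergence in that setting. Call a state *persistent* if the learning rates spent on it add up to infinity. Our contributions are the following.

1. Under the assumptions of Wang and Zhang (2026), the weights of linear TD converge almost surely to a single TD fixed point (Theorem 1). This is a warm-up.
2. On a finite state space and without ergodicity, linear TD with arbitrary features converges almost surely to a weight that is exact on the persistent states, whenever such a weight exists (Theorem 9).
3. In the same setting, TD with a sufficiently wide smooth network converges with high probability to a weight that is exact on the persistent states (Theorem 11). There is no projection, averaging, regularization or early stopping, and no residual error from finite width.
4. For every smooth approximator and almost every value function, one limit point that is exact on the persistent states forces the whole sequence to converge (Theorem 6 and Corollary 7).

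The last three results also cover emphatic TD under history-dependent behavior policies, and stochastic gradient regression with adaptively chosen inputs. The nonlinear results rest on a geometric construction, Theorem 2. Section 7 shows that finiteness, representability and our rank condition cannot simply be omitted.

## 2. Background

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathbb B(w,r)$ for a closed ball, and $X^\dagger$ for a pseudo-inverse. Given a filtration $\{\mathcal F_t\}$, we write $\mathbb E_t\doteq\mathbb E[\,\cdot\mid\mathcal F_t]$.

Unless stated otherwise, the state space $\mathcal S$ has $n<\infty$ elements. An approximator assigns a value $v_w(s)$ to each weight $w\in\mathbb R^d$ and state $s$. We assume that the *feature* $x_w(s)\doteq\nabla_wv_w(s)$ exists and is locally Lipschitz in $w$. In the linear case, $v_w(s)=x(s)^\top w$. The algorithm is

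$$
w_{t+1}=w_t+\alpha_t\delta_t\,x_{w_t}(S_t),\qquad 
\delta_t\doteq R_{t+1}+\gamma_{t+1}v_{w_t}(S_{t+1})-v_{w_t}(S_t). \tag{TD}
$$

The weight $w_0$ is $\mathcal F_0$-measurable. The states $S_t$, rewards $R_t$, discounts $\gamma_t$ and learning rates $\alpha_t>0$ are adapted, so they may depend on all earlier weights.

**Assumption 2.1 (Bellman equation).** There are a function $v_*:\mathcal S\to\mathbb R$ and constants $\gamma\in[0,1)$, $\Gamma\ge1$ and $\sigma$ such that $\xi_{t+1}\doteq R_{t+1}+\gamma_{t+1}v_*(S_{t+1})-v_*(S_t)$ and $\gamma_{t+1}$ satisfy

$$
\mathbb E_t\xi_{t+1}=0,\qquad \mathbb E_t\xi_{t+1}^2\le\sigma^2,\qquad 0\le\gamma_{t+1}\le\Gamma,\qquad \mathbb E_t\gamma_{t+1}\le\gamma .
$$

**Assumption 2.2 (Learning rates).** Almost surely, $\sum_t\alpha_t^2<\infty$ and $\gamma_{t+1}\alpha_t\le\beta\alpha_{t+1}$ for all $t$, where $\beta\in[0,2-\gamma)$ is a constant.

The last condition says that a state used for bootstrapping is then updated with a comparable weight. Some on-policy condition is needed, by the counterexample of Baird (1995). Neither assumption restricts how often a state is visited. Here are three examples, all with bounded rewards.

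*On-policy TD with arbitrary restarts.* Take any finite Markov reward process with discount $\gamma$ and value function $v_*$. Set $\gamma_{t+1}=\gamma$ within an episode. At termination, set $\gamma_{t+1}=0$ and choose $S_{t+1}$ by any history-dependent rule. Square-summable rates with $\gamma\alpha_t\le\alpha_{t+1}$ satisfy Assumption 2.2 with $\beta=1$.

*Adaptive regression.* If $\gamma_t\equiv0$, then (TD) is stochastic gradient descent on the squared loss. The inputs may be chosen by an active learner, a bandit algorithm or an adversary.

*Emphatic TD (Sutton et al., 2016).* Let $\mathcal S$ consist of state-action pairs, and let $v_*=q_\pi$ for a target policy $\pi$. The behavior policy $b_t$ may depend on the whole history, subject to $\pi\le\bar\rho\,b_t$. With $\rho_t$ the importance ratio, set

$$
\gamma_{t+1}=\gamma\rho_{t+1},\qquad F_0=1,\qquad F_{t+1}=1+\gamma_{t+1}F_t,\qquad \alpha_t=\frac{aF_t}{t+t_0},
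$$

where $a>0$ and $t_0>1/(1-\gamma)$. Assumption 2.1 holds, and we may take $\beta=1+1/t_0$. For some $p\in(1,2]$, we have $\mathbb E_t\gamma_{t+1}^p\le\gamma(\gamma\bar\rho)^{p-1}<1$. Minkowski's inequality then gives $\sup_t\mathbb EF_t^p<\infty$. Hence $\mathbb E\sum_t\alpha_t^p<\infty$, and Assumption 2.2 follows.

Assumptions 2.1 and 2.2 are in force in Sections 4–6. Throughout, we write

$$
\epsilon\doteq\frac{2-\gamma-\beta}{16}\in\Big(0,\frac18\Big],\qquad e_w(s)\doteq v_w(s)-v_*(s).
$$

## 3. TD Fixed Points

We begin in the setting of Wang and Zhang (2026): linear TD on an ergodic chain with a compact state space, with no representability assumption. They show that the TD fixed points form a nonempty affine space $\mathcal W_*$. A short argument settles their open question.

**Theorem 1.** *Under Assumptions 2.1–2.4 and 5.1–5.3 of Wang and Zhang (2026), the weights of linear TD converge almost surely to a possibly random point of $\mathcal W_*$.*

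The proof is in Appendix B. It uses the stationary distribution to split the weight space, once and for all, into a contracting part and a part with zero mean update. Without ergodicity there is no such splitting, and $\mathcal W_*$ is undefined. We use the following notions instead. The random set of persistent states is

$$
\mathcal S_\infty\doteq\Big\{s\ \Big|\ \sum_t\alpha_t\mathbb I\{S_t=s\}=\infty\Big\}.
$$

For $F\subseteq\mathcal S$, let $X_F(w)$ be the matrix with rows $x_w(s)^\top$, $s\in F$.

**Definition 3.1.** Let $I\subseteq\mathcal S$. A weight $w$ is *exact on $I$* if $e_w(s)=0$ for all $s\in I$. It is *regular for $I$* if, for every $F\subseteq I$, the rank of $X_F$ is constant near $w$.

Regularity allows any linear dependence that persists under small changes of the weight. Every weight of a linear approximator is regular. So is every weight at which $X_I$ has full row rank.

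Let $\mathcal C$ be the event that $w_t$ converges to a weight that is exact on $\mathcal S_\infty$. Three questions guide the rest of the paper.

- **(Q1)** Does a regular exact weight have a Lyapunov function that works for every order of visits?
- **(Q2)** Can we rule out endless motion along directions that the recent data do not constrain?
- **(Q3)** Does $\mathcal C$ occur from a standard initialization?

Sections 4, 5 and 6 answer them in turn.

## 4. Radial Functions

Let $w_*$ be exact on $I$. The linear theory rests on the identity $\langle w-w_*,x(s)\rangle=e_w(s)$ for $s\in I$. For nonlinear approximators it fails, even in sign. If $e_w(s)=w_2-w_1^2$ and $w_*=0$, the two sides have opposite signs whenever $w_1^2<w_2<2w_1^2$. With ergodic data, progress on other states can pay for this error. With arbitrary data, those states may not be visited. We therefore change the Lyapunov function.

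**Definition 4.1.** Let $w_*$ be exact on $I$ and let $K=\mathbb B(w_*,r)$. A differentiable $V:\mathbb R^d\to\mathbb R$ is *radial for $I$ on $K$* if

- (R1) $V(w_*)=0$, $\nabla V(w_*)=0$, and $w\mapsto\nabla V(w)-w$ is $\frac12$-Lipschitz on $\mathbb R^d$;
- (R2) $|\langle\nabla V(w),x_w(s)\rangle-e_w(s)|\le\epsilon|e_w(s)|$ for all $w\in K$ and $s\in I$.

By (R1),

$$
\tfrac14\|w-w_*\|^2\le V(w)\le\tfrac34\|w-w_*\|^2. \tag{1}
$$

The error in (R2) is relative to $e_w(s)$ alone. Thus $\nabla V$ must be tangent to all the surfaces $\{e_w(s)=0\}$ at once, including where they meet.

**Theorem 2.** *For every $n$ and $\kappa\ge1$ there is a constant $C_0(n,\kappa)$, independent of $d$, with the following property. Let $w_*$ be exact on $I$, and suppose that on $\mathbb B(w_*,R)$:*

*(i) $w\mapsto x_w(s)$ is $L$-Lipschitz for each $s\in I$;*

*(ii) for each $F\subseteq I$, the matrix $X_F$ has constant rank, and its nonzero singular values lie in $[1/\kappa,\kappa]$.*

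*If $C_0LR\le\epsilon$, then there is a radial function for $I$ on $\mathbb B(w_*,3^{-n-1}R)$.*

**Proof.** Put $f_s(w)\doteq e_{w_*+Rw}(s)/R$ and $\eta\doteq LR$. A function $V$ that is radial for the $f_s$ gives the radial function $R^2V((w-w_*)/R)$ for the original problem. We therefore work on $\mathbb B_1$, where $\mathbb B_\rho\doteq\mathbb B(0,\rho)$. There $f_s(0)=0$ and $\nabla f_s$ is $\eta$-Lipschitz. We write $f_F\doteq(f_s)_{s\in F}$, and $X_F$ now denotes its Jacobian.

Taking $C_0$ large, we may assume $\kappa\sqrt n\,\eta\le\frac12$. Below, $C$ denotes constants that depend only on $n$ and $\kappa$. If $\nabla f_s$ vanishes somewhere, then $f_s\equiv0$ by (ii) and (R2) is trivial. We discard such states.

Let $\operatorname{rk}F$ be the rank of $X_F$. Define

$$
\bar F\doteq\{s\in I\mid\operatorname{rk}(F\cup\{s\})=\operatorname{rk}F\},\qquad 
\mathcal M_F\doteq\{w\in\mathbb B_1\mid f_F(w)=0\}.
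$$

Call $F$ a *flat* if $\bar F=F$. Each $\bar F$ is a flat with the same rank as $F$.

*Step 1: an error bound.* We claim that for every nonempty $E\subseteq I$ and $w\in\mathbb B_{1/3}$, there is a point $z$ with

$$
z\in\mathcal M_{\bar E},\qquad\|z\|\le3\|w\|,\qquad\|z-w\|\le2\kappa\|f_E(w)\|. \tag{2}
$$

Choose $E_0\subseteq E$ with $|E_0|=\operatorname{rk}E_0=\operatorname{rk}E$, and put $Y\doteq X_{E_0}(0)$. Define

$$
\Phi(u)\doteq u+Y^\dagger\big(f_{E_0}(u)-Yu\big).
$$

Then $\Phi(0)=0$, $Y\Phi=f_{E_0}$, and $\Phi-\mathrm{id}$ is $\frac12$-Lipschitz on $\mathbb B_1$. So $\Phi$ is injective and, by the contraction principle, has a 2-Lipschitz inverse from $\mathbb B_{1/2}$ into $\mathbb B_1$. Since $\|\Phi(w)\|\le\frac32\|w\|\le\frac12$, we can define

$$
c(\tau)\doteq\Phi^{-1}\big(\tau(\mathrm{Id}-Y^\dagger Y)\Phi(w)\big),\quad\tau\in[0,1],\qquad z\doteq c(1).
$$

We have $\|z\|\le3\|w\|$ and $\|z-w\|\le2\|Y^\dagger f_{E_0}(w)\|$, which gives both inequalities in (2).

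The curve $c$ is Lipschitz, starts at $0$, and satisfies $f_{E_0}(c)=0$. For $s\in\bar E$, the vector $\nabla f_s$ lies in the row space of $X_{E_0}$ at every point, by (ii). Hence $f_s(c)$ has zero derivative almost everywhere, and $z\in\mathcal M_{\bar E}$.

*Step 2: normal projections.* Let $\Pi_F(w)$ be the orthogonal projection onto the row space of $X_F(w)$. It equals $X^\top(XX^\top)^{-1}X$ for $X=X_{F_0}(w)$, where $F_0\subseteq F$ indexes a basis of the rows. Hence

$$
\|\Pi_F(a)-\Pi_F(b)\|\le C\eta\|a-b\|\qquad(a,b\in\mathbb B_1). \tag{3}
$$

If $a,b\in\mathcal M_F$, Taylor's theorem gives

$$
\|\Pi_F(a)(b-a)\|\le\kappa\|X_F(a)(b-a)\|\le C\eta\|b-a\|^2. \tag{4}
$$

*Step 3: correcting the gradient, one rank at a time.* Let $\rho_k\doteq3^{k-n-1}$. For $k=n+1,n,\dots,1$ we construct $V_k:\mathbb R^d\to\mathbb R$ such that

- $V_k(0)=0$, $\nabla V_k(0)=0$, and $\nabla V_k-\mathrm{id}$ is $C\eta$-Lipschitz;
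- $\Pi_F\nabla V_k=0$ on $\mathcal M_F\cap\mathbb B_{\rho_k}$ for every flat $F$ of rank at least $k$.

Start with $V_{n+1}(w)\doteq\frac12\|w\|^2$. Suppose that $V\doteq V_{k+1}$ has been constructed. If no flat has rank at least $k$, take $V_k=V$. Otherwise, for each such flat $F$, define

$$
\nu_F(a)\doteq\Pi_F(a)\nabla V(a)\qquad(a\in\mathcal M_F).
$$

For $a,b\in\mathcal M_F$, we have

$$
\begin{aligned}
\nu_F(a)-\nu_F(b)={}&(\Pi_F(a)-\Pi_F(b))\nabla V(a)+\Pi_F(b)(a-b)\\
&+\Pi_F(b)\big(\nabla V(a)-a-\nabla V(b)+b\big),
\end{aligned}
$$

and $\langle\nu_F(a),b-a\rangle=\langle\nabla V(a),\Pi_F(a)(b-a)\rangle$. Since $\|\nabla V\|\le C$ on $\mathbb B_1$, (3) and (4) yield

$$
\|\nu_F(a)-\nu_F(b)\|\le C\eta\|a-b\|,\qquad|\langle\nu_F(a),b-a\rangle|\le C\eta\|a-b\|^2. \tag{5}
$$

Now take distinct flats $F,G$ of rank at least $k$, and points $a\in\mathcal M_F\cap\mathbb B_{\rho_k}$ and $b\in\mathcal M_G\cap\mathbb B_{\rho_k}$. The set $E\doteq F\cup G$ has rank at least $k+1$, since otherwise each flat would contain the other. Also $\|f_E(a)\|\le\|f_G(a)-f_G(b)\|\le\kappa\|a-b\|$.

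By (2), there is $z\in\mathcal M_{\bar E}\cap\mathbb B_{\rho_{k+1}}$ with $\|z-a\|\le C\|a-b\|$. The induction hypothesis gives $\Pi_{\bar E}(z)\nabla V(z)=0$, so $\nu_F(z)=0$. Apply (5) to $a$ and $z$, and argue symmetrically for $b$. This gives

$$
\|\nu_F(a)\|+\|\nu_G(b)\|\le C\eta\|a-b\|. \tag{6}
$$

Taking $a=b$ in (6) shows that the $\nu_F$ agree on overlaps. They define one field $\nu$ on $Z\doteq\bigcup_F\mathcal M_F\cap\mathbb B_{\rho_k}$, where $F$ ranges over flats of rank at least $k$. By (5) and (6), for all $a,b\in Z$,

$$
\|\nu(a)-\nu(b)\|\le C\eta\|a-b\|,\qquad|\langle\nu(a),b-a\rangle|\le C\eta\|a-b\|^2 .
$$

Wells' extension theorem (Corollary A.2) provides $U:\mathbb R^d\to\mathbb R$ with a $C\eta$-Lipschitz gradient such that $U=0$ and $\nabla U=\nu$ on $Z$. Set $V_k\doteq V-U$. On $\mathcal M_F\cap\mathbb B_{\rho_k}$, we get $\Pi_F\nabla V_k=\nu_F-\Pi_F\nu_F=0$. Since $0\in Z$ and $\nu(0)=0$, the other properties hold too.

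*Step 4: from tangency to (R2).* Let $V\doteq V_1$, fix $s\in I$, and put $\phi\doteq\langle\nabla V,\nabla f_s\rangle-f_s$. By Step 3, $\phi$ vanishes on $\mathcal M_{\overline{\{s\}}}\cap\mathbb B_{\rho_1}$. For $a,b\in\mathbb B_1$,

$$
\begin{aligned}
\phi(a)-\phi(b)={}&\langle\nabla V(a),\nabla f_s(a)-\nabla f_s(b)\rangle+\langle\nabla V(a)-a-\nabla V(b)+b,\nabla f_s(b)\rangle\\
&+\big[\langle\nabla f_s(b),a-b\rangle-f_s(a)+f_s(b)\big].
\end{aligned}
$$

Thus $\phi$ is $C\eta$-Lipschitz. For $w\in\mathbb B_{\rho_0}$, apply (2) with $E=\{s\}$ to obtain

$$
|\phi(w)|=|\phi(w)-\phi(z)|\le C\eta|f_s(w)|.
$$

Choosing $C_0$ larger than the finitely many constants above gives (R1) and (R2). ∎

**Corollary 3.** *If $w_*$ is exact on $I$ and regular for $I$, then there is a radial function for $I$ on every sufficiently small ball centered at $w_*$.*

**Proof.** On a small closed ball, (i) and (ii) hold for some $L$ and $\kappa$ by compactness. Decrease $R$ until $C_0LR\le\epsilon$. ∎

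## 5. Convergence of TD

We abbreviate $x_t\doteq x_{w_t}(S_t)$, $e_t\doteq e_{w_t}(S_t)$ and $e_t'\doteq e_{w_t}(S_{t+1})$. Then

$$
\delta_t=\xi_{t+1}+\gamma_{t+1}e_t'-e_t .
$$

By Theorem A.3, $\sum_t\alpha_t^2\xi_{t+1}^2<\infty$ almost surely.

### 5.1 An Energy Inequality

Let $V$ be radial for $I$ on $K=\mathbb B(w_*,r)$. Over $K\times\mathcal S$, let $B>0$ bound $\|x_w(s)\|$, and let $M$ bound both $|e_w(s)|$ and $|\langle\nabla V(w),x_w(s)\rangle|$. Define

$$
\bar\alpha\doteq\frac{\epsilon}{32\Gamma B^2},\qquad 
J_{k,l}\doteq\sum_{t=k}^{l-1}\alpha_t\mathbb I\{S_t\notin I\}+\alpha_{l-1}\mathbb I\{I\ne\mathcal S\},
$$

$$
\zeta_t\doteq\mathbb I\{w_t\in K\}\,\alpha_t\Big(\langle\nabla V(w_t),x_t\rangle\xi_{t+1}+\tfrac{1+\epsilon}2e_t^2\big(\gamma_{t+1}-\mathbb E_t\gamma_{t+1}\big)\Big).
$$

We have $\mathbb E_t\zeta_t=0$ and $\mathbb E_t\zeta_t^2=O(\alpha_t^2)$, so $\sum_t\zeta_t$ converges almost surely.

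**Lemma 4.** *Let $k<l$. On every sample path with $w_t\in K$ and $\alpha_t\le\bar\alpha$ for $k\le t<l$,*

$$
\tfrac12V(w_l)+\epsilon\sum_{t=k}^{l-1}\alpha_te_t^2\le V(w_k)+\sum_{t=k}^{l-1}\big(\zeta_t+8B^2\alpha_t^2\xi_{t+1}^2\big)+6\Gamma M^2J_{k,l}. \tag{7}
$$

The proof is in Appendix C. The growth of $V$ caused by bootstrapping at time $t$ is charged to the update at time $t+1$, so no averaging is needed.

### 5.2 Weight Convergence

Inequality (7) controls $\sum_t\alpha_te_t^2$. This does not bound the length of the path, which is usually infinite. Instead, we show that enough functions of $w_t$ converge.

**Lemma 5.** *Let $K$ be a compact set of weights that are regular for $I$. Then $\mathcal C$ occurs almost surely on the event*

$$
\mathcal S_\infty\subseteq I,\qquad w_t\in K\text{ for all large }t,\qquad\sum_t\alpha_te_t^2<\infty. \tag{8}
$$

**Proof.** Call $\Psi:\mathbb R^d\to\mathbb R$ a *test function* if it has a Lipschitz gradient and, for some constant $C_\Psi$,

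$$
|\langle\nabla\Psi(w),x_w(s)\rangle|\le C_\Psi|e_w(s)|\qquad(w\in K,\ s\in I).
$$

*Test functions converge.* Work on (8), with $t$ large. The errors $e_t$ and $e_t'$ are bounded, so $\sum_t\alpha_t^2\delta_t^2<\infty$. Also $|e_t'-e_{t+1}|=O(\alpha_t|\delta_t|)$. By Assumption 2.2,

$$
\alpha_t\gamma_{t+1}e_t'^2\le2\beta\alpha_{t+1}e_{t+1}^2+O(\alpha_t^2\delta_t^2),
$$

which is summable. With $q_t\doteq\langle\nabla\Psi(w_t),x_t\rangle$, Taylor's theorem gives

$$
\Psi(w_{t+1})-\Psi(w_t)=\alpha_tq_t\xi_{t+1}+\alpha_tq_t(\gamma_{t+1}e_t'-e_t)+O(\alpha_t^2\delta_t^2).
$$

The series of first terms converges almost surely by Theorem A.3. The second term is bounded in absolute value by a constant times

$$
\alpha_te_t^2+\alpha_t\gamma_{t+1}e_t'^2+\alpha_t\mathbb I\{S_t\notin I\},
$$

which is summable. Thus $\Psi(w_t)$ converges almost surely on (8).

*Test functions separate points of $K$.* Let $a\ne b$ be in $K$, and put $I_a\doteq\{s\in I\mid e_a(s)=0\}$. By Corollary 3, there is a radial function $V_a$ for $I_a$ on a ball $\mathbb B(a,\rho)$. Take $\rho<\|a-b\|$ so small that $e_w(s)\neq0$ on this ball for all $s\in I\setminus I_a$.

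Choose a smooth $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[\rho^2/4,\infty)$, and let $\Psi\doteq\chi\circ V_a$. By (1), $\Psi$ vanishes outside the ball. The test function inequality holds for $s\in I_a$ by (R2). It holds for $s\in I\setminus I_a$ because $|e_w(s)|$ is bounded away from zero on the ball. Finally, $\Psi(a)=1$ and $\Psi(b)=0$.

The open sets $\{(a,b)\mid\Psi(a)\ne\Psi(b)\}$ therefore cover all pairs of distinct points of $K$. By the Lindelöf property, countably many test functions suffice. Almost surely on (8), all of them converge along $\{w_t\}$, so $\{w_t\}$ has exactly one limit point $w_\infty$. If $e_{w_\infty}(s)\ne0$ for some $s\in\mathcal S_\infty$, then $\sum_t\alpha_te_t^2=\infty$, contradicting (8). ∎

The next theorem makes no assumption on the initialization and does not assume bounded iterates.

**Theorem 6.** *Almost surely, if $\{w_t\}$ has a limit point that is exact on $\mathcal S_\infty$ and regular for $\mathcal S_\infty$, then $w_t$ converges to that point.*

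**Proof.** Fix $I\subseteq\mathcal S$. By Corollary 3, every $z$ that is exact on $I$ and regular for $I$ is the center of a ball $\mathbb B(z,r_z)$ of regular weights that carries a radial function. Countably many of the open balls of radius $r_z/4$ cover all such points. It suffices to treat one of them, on the event that $\mathcal S_\infty=I$ and $w_t$ enters it infinitely often.

On this event, $\sup_{l>k}J_{k,l}\to0$ as $k\to\infty$, and the series on the right of (7) converges almost surely. We can therefore choose $k$ such that:

- $\|w_k-z\|<r_z/4$;
- $\alpha_t\le\bar\alpha$ for all $t\ge k$;
- the terms after $V(w_k)$ in (7) total less than $r_z^2/16$ for every $l>k$.

By (1), $V(w_k)<r_z^2/16$. Whenever $w_k,\dots,w_{l-1}\in\mathbb B(z,r_z)$, inequality (7) gives $V(w_l)<r_z^2/4$, and hence $w_l\in\mathbb B(z,r_z)$. By induction, the iterates stay in the ball. Then (7) gives $\sum_t\alpha_te_t^2<\infty$, and Lemma 5 applies. ∎

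**Corollary 7.** *Fix any $C^\infty$ approximator. For Lebesgue almost every $v_*\in\mathbb R^n$, the regularity requirement in Theorem 6 can be omitted.*

**Proof.** By Sard's theorem, for almost every $v_*$ and every nonempty $I$, the vector $(v_*(s))_{s\in I}$ is a regular value of $w\mapsto(v_w(s))_{s\in I}$. Then $X_I$ has full row rank at every weight that is exact on $I$. ∎

For a fixed discounted chain, values are an invertible linear function of rewards. Corollary 7 thus covers almost every reward vector.

### 5.3 Local Stability

We now bound the probability of failure, in the notation of Section 5.1. For constants $\Lambda,j\ge0$, define

$$
\mathcal G_k\doteq\Big\{\sup_{t\ge k}\alpha_t\le\bar\alpha,\ \ \sum_{t\ge k}\alpha_t^2\le\Lambda,\ \ \sup_{l>k}J_{k,l}\le j\Big\}.
$$

**Proposition 8.** *Let $V$ be radial for $I$ on $K=\mathbb B(w_*,r)$, and let all weights in $K$ be regular for $I$. Then*

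$$
\Pr(\mathcal G_k\setminus\mathcal C\mid\mathcal F_k)\le\frac{8}{r^2}\Big(\|w_k-w_*\|^2+8B^2\sigma^2\Lambda+6\Gamma M^2j\Big).
$$

**Proof.** Let $\tau$ be the first $t\ge k$ at which one of the following holds:

$$
w_t\notin K,\qquad\alpha_t>\bar\alpha,\qquad\sum_{i=k}^t\alpha_i^2>\Lambda,\qquad J_{k,t+1}>j.
$$

This is a stopping time. Apply (7) with $l=\tau\wedge T$; the case $l=k$ is trivial. The stopped sum of the $\zeta_t$ has conditional mean zero, so

$$
\mathbb E_k\Big[\tfrac12V(w_{\tau\wedge T})+\epsilon\sum_{k\le t<\tau\wedge T}\alpha_te_t^2\Big]\le\|w_k-w_*\|^2+8B^2\sigma^2\Lambda+6\Gamma M^2j.
$$

Outside $K$, we have $\frac12V\ge r^2/8$. Letting $T\to\infty$ shows that $\{\tau<\infty,\ w_\tau\notin K\}$ obeys the claimed bound, and that $\sum_{k\le t<\tau}\alpha_te_t^2<\infty$ almost surely. On the rest of $\mathcal G_k$, we have $\tau=\infty$ and $\mathcal S_\infty\subseteq I$, so Lemma 5 applies. ∎

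## 6. Linear and Neural Approximators

### 6.1 Arbitrary Linear Features

**Theorem 9.** *Let $v_w(s)=x(s)^\top w$, with arbitrary features and arbitrary $w_0$. Almost surely, if some weight is exact on $\mathcal S_\infty$, then $w_t$ converges to such a weight.*

**Proof.** Fix $I\subseteq\mathcal S$ and a weight $w_*$ that is exact on $I$. The function $\frac12\|w-w_*\|^2$ is radial on $\mathbb B(w_*,r)$ for every $r$, and all weights are regular. We may take $B$ independent of $r$, and $M=\max_s|e_{w_*}(s)|+Br$.

Apply Proposition 8 with $\Lambda=1$ and $j>0$, and let $r\to\infty$. This gives $\Pr(\mathcal G_k\setminus\mathcal C)\le48\Gamma B^2j$. The events $\mathcal G_k$ increase with $k$, and their union contains $\{\mathcal S_\infty\subseteq I\}$ up to a null set. Letting $k\to\infty$ and then $j\to0$ yields $\Pr(\{\mathcal S_\infty\subseteq I\}\setminus\mathcal C)=0$. There are only finitely many sets $I$. ∎

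In particular, suppose that $v_*$ is representable. Then the weights converge almost surely, and the limiting value is correct at every state whose feature lies in the span of the persistent features.

### 6.2 Wide Neural Networks

Encode the states by pairwise distinct input vectors $y(s)$, which may be linearly dependent. Let $\varphi\in C^2(\mathbb R)$ be a non-polynomial activation with bounded $\varphi'$ and $\varphi''$, such as tanh, sigmoid, softplus or GELU. Consider the network with $H$ hidden layers of width $m$:

$$
g^1=W^1\begin{bmatrix}y(s)\\1\end{bmatrix},\qquad h^i=\varphi(g^i),\qquad g^{i+1}=\frac{W^{i+1}h^i}{\sqrt m},\qquad v_w(s)=\frac{a^\top h^H}{\sqrt m}.
$$

All of $w=(W^1,\dots,W^H,a)$ is trained by (TD), starting from independent standard Gaussian entries. The next lemma collects known properties of wide networks (Jacot et al., 2018; Liu et al., 2020). Appendix D proves the form that we use.

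**Lemma 10.** *There is $\kappa\ge2$, depending only on $\varphi$, $H$ and the inputs, such that for all $R,L>0$ the following hold with probability tending to one as $m\to\infty$:*

*(i) all $n$ singular values of $X_{\mathcal S}(w_0)$ lie in $[2/\kappa,\kappa/2]$;*

*(ii) each $w\mapsto x_w(s)$ is $L$-Lipschitz on $\mathbb B(w_0,R)$.*

*Moreover, $v_{w_0}$ is bounded in probability as $m\to\infty$.*

**Theorem 11.** *Let $\bar\alpha\doteq\epsilon/(32\Gamma\kappa^2)$. For every $\Lambda>0$ and $\theta\in(0,1)$ there is a width $m_0$ with the following property. For every $m\ge m_0$ and every data process satisfying Assumptions 2.1 and 2.2,*

$$
\Pr\Big(\Big\{\sup_t\alpha_t\le\bar\alpha,\ \sum_t\alpha_t^2\le\Lambda\Big\}\setminus\mathcal C\Big)\le\theta .
$$

*The width $m_0$ depends only on $\varphi$, $H$, the inputs, $\|v_*\|$, $\gamma$, $\beta$, $\sigma$, $\Lambda$ and $\theta$.*

For a deterministic schedule within these two bounds, the weights thus converge with probability at least $1-\theta$. The limiting network equals $v_*$ on every persistent state, including states whose asymptotic frequency is zero. In the emphatic example, the two bounds hold with probability tending to one as $t_0\to\infty$, because $\mathbb E\sum_t\alpha_t^p\to0$.

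**Proof.** View $e_w$ as a vector in $\mathbb R^n$. Choose $E$ with $\Pr(\|e_{w_0}\|>E)\le\theta/3$ for all large $m$. Then choose $r$ with

$$
8\big(\kappa^2E^2+8\kappa^2\sigma^2\Lambda\big)/r^2\le\theta/3 .
$$

Put $R\doteq3^{n+1}r$ and $R'\doteq R+\kappa E$. Choose $L>0$ with $\sqrt nLR'\le1/\kappa$ and $C_0(n,\kappa)LR\le\epsilon$. For large $m$, the conclusions of Lemma 10 hold for $(R',L)$ with probability at least $1-\theta/3$. Condition on an initialization that satisfies them and has $\|e_{w_0}\|\le E$.

Write $X_0\doteq X_{\mathcal S}(w_0)$. On $\mathbb B(w_0,R')$ we have $\|X_{\mathcal S}(w)-X_0\|\le1/\kappa$. Hence $X_{\mathcal S}(w)$, and each of its row submatrices, has full row rank and singular values in $[1/\kappa,\kappa]$.

On $\{u\in\mathbb R^n\mid\|u\|\le2E\}$, consider the map $u\mapsto u-e_{w_0+X_0^\dagger u}$. Its derivative is $(X_0-X_{\mathcal S})X_0^\dagger$, which has norm at most $\frac12$. Its value at $0$ has norm at most $E$. It therefore has a fixed point. This gives a weight $w_*$ that is exact on $\mathcal S$, with $\|w_*-w_0\|\le\kappa E$.

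Since $\mathbb B(w_*,R)\subseteq\mathbb B(w_0,R')$, Theorem 2 gives a radial function for $\mathcal S$ on $\mathbb B(w_*,r)$. This step needs $C_0$ to be independent of the number of weights. All weights in this ball are regular. Proposition 8, with $I=\mathcal S$, $k=0$, $j=0$ and $B=\kappa$, bounds the conditional probability of failure by $\theta/3$. Adding the three exceptional probabilities completes the proof. ∎

## 7. Counterexamples

Each main hypothesis is needed in some form, even without noise or bootstrapping.

**Proposition 12.** *Let $\gamma_t\equiv0$, and let $\alpha_t\in(0,1]$ be deterministic with $\sum_t\alpha_t=\infty$. In each case below, there are an initial weight and a deterministic state sequence for which $w_t$ does not converge.*

*(a) No exact weight. There are two states with the same linear feature $1$, and their rewards are $0$ and $1$.*

*(b) Infinitely many states. Rewards are zero and $\mathcal S=[0,1]$. The linear feature map $x$ is any $C^1$ map with $0<\|x\|\le1$ whose direction $x/\|x\|$ is not constant.*

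*(c) No regularity. Rewards are zero, $\mathcal S=\{1,2,3\}$, and $v_w(s)=w^6\sin(1/w+s\pi/3)$, with $v_0=0$. Here the exact weight $0$ is a limit point of $\{w_t\}$.*

The proof is in Appendix E. Part (b) shows that ergodicity cannot simply be deleted from Theorem 1, even when the value function is representable.

## 8. Related Work

**Linear TD.** Tsitsiklis and Van Roy (1997) and Tadić (2001) prove almost sure convergence with independent features, and Yu (2015) does so for emphatic TD. Wang and Zhang (2026) allow arbitrary features, and Xie et al. (2025) add finite-sample rates. Lee and Orabona (2026) obtain rates for unprojected TD that do not depend on feature conditioning. These works sample from a fixed ergodic chain. Analyses of changing policies, such as Liu et al. (2025), use a uniformly ergodic family of chains. Theorem 9 permits persistent states of zero frequency, at the price of representability. Schapire and Warmuth (1996) bound the prediction loss of a variant of TD on arbitrary sequences. The summation along the trajectory in Lemma 4 is in the same spirit.

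**Neural TD.** Cai et al. (2024) analyze projected and averaged neural TD, with an error that vanishes as the width grows. Cayci et al. (2023) include a projection-free variant run for a prescribed time. Brandfonbrener and Bruna (2020) and Agazzi and Lu (2022) study expected dynamics under a stationary distribution, and Settai et al. (2026) take a mean-field approach. For regression, Oymak and Soltanolkotabi (2019) show that stochastic gradient descent stays near its initialization under uniform sampling. To our knowledge, Theorem 11 is the first convergence theorem for the weights of neural TD under adaptive data with no condition on visitation frequencies. It does not subsume these works, several of which allow continuous state spaces, ReLU activations or polynomial widths.

**Updates in arbitrary order.** Products of projections onto finitely many linear subspaces converge in any order in finite dimensions (Práger, 1960; Amemiya and Ando, 1965; see also Güntürk and Thao, 2019). The localization at a limit point in Lemma 5 is a stochastic and nonlinear form of that classical argument. Kirchheim et al. (2009, 2011) study such products through potentials whose gradients are tangent to given affine subspaces, obtained by Whitney-type extension. We take that idea from them. Theorem 2 carries it to curved surfaces and obtains a dimension-free small perturbation of the squared distance.

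Nonlinear Kaczmarz methods are commonly analyzed under a tangential cone condition (Haltmeier et al., 2007), which in effect assumes (R2) for the squared distance itself. Theorem 2 obtains (R2) for a corrected distance from constant rank. Convergence without excitation is also known for weighted least squares (Guo, 1996), which maintains a matrix of second-order information. The slow rotation in Proposition 12(b) is a familiar device, used for example by Evron et al. (2022) to exhibit catastrophic forgetting.

## 9. Conclusion

On a finite state space, TD does not need ergodicity to settle on a single weight. This holds for arbitrary linear features that can represent the persistent values, and with high probability for wide smooth networks. One Lyapunov function for all states takes the place of the mean ODE.

Three questions remain open. First, the constants in Theorem 2 multiply at every rank, so our width threshold is at least exponential in the number of states. We do not know whether polynomial width suffices for arbitrary orders of visits. Second, the construction needs Lipschitz features and does not cover ReLU networks. Third, the example in Proposition 12(c) is not analytic. Theorem 6 may hold for every analytic approximator without a rank condition.

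## Appendix A. Mathematical Background

**Theorem A.1** (Wells, 1973; see also Azagra et al., 2018). *Let $Z$ be a nonempty subset of a Hilbert space $\mathcal H$, and let $c>0$. Suppose that $f:Z\to\mathbb R$ and $\nu:Z\to\mathcal H$ satisfy, for all $a,b\in Z$,*

$$
f(b)\le f(a)+\tfrac12\langle\nu(a)+\nu(b),b-a\rangle+\tfrac c4\|a-b\|^2-\tfrac1{4c}\|\nu(a)-\nu(b)\|^2 .
$$

*Then there is $U:\mathcal H\to\mathbb R$ with a $c$-Lipschitz gradient such that $U=f$ and $\nabla U=\nu$ on $Z$.*

**Corollary A.2.** *Suppose that $\|\nu(a)-\nu(b)\|\le c\|a-b\|$ and $|\langle\nu(a),b-a\rangle|\le c\|a-b\|^2$ for all $a,b\in Z$. Then there is $U$ with a $5c$-Lipschitz gradient such that $U=0$ and $\nabla U=\nu$ on $Z$.*

This is Theorem A.1 with $f=0$ and constant $5c$, since $-1+\frac54-\frac1{20}>0$.

**Theorem A.3** (see Hall and Heyde, 1980, Chapter 2). *Let $Z_t$ be $\mathcal F_{t+1}$-measurable. If $\mathbb E_tZ_t=0$, then $\sum_tZ_t$ converges almost surely on $\{\sum_t\mathbb E_tZ_t^2<\infty\}$. If $Z_t\ge0$, then $\sum_tZ_t<\infty$ almost surely on $\{\sum_t\mathbb E_tZ_t<\infty\}$.*

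By stopping, this also applies when $Z_t$ contains finite but non-integrable $\mathcal F_t$-measurable factors.

## Appendix B. Proofs in Section 3

**Proof of Theorem 1.** Let $\mu$ be the stationary distribution. Put $Y_{t+1}\doteq(S_t,S_{t+1})$, and let $P$ be its transition kernel. Write the update as $w_{t+1}=w_t+\alpha_tG(w_t,Y_{t+1})$, and let $h(w)$ be the stationary mean of $G(w,\cdot)$. Define $\mathcal Z\doteq\{z\mid x(s)^\top z=0\text{ for }\mu\text{-a.e. }s\}$. We use the following from Wang and Zhang (2026).

- By their assumptions, features and rewards are bounded, and $\alpha_t$ is decreasing and square-summable.
- By their Poisson and compactness assumptions, there are functions $u_w$ with $u_w-Pu_w=G(w,\cdot)-h(w)$, $\|u_w(y)\|\le C(1+\|w\|)$, and $\|Pu_w(y)-Pu_{w'}(y)\|\le C\|w-w'\|$.
- By their Section 3, $\mathcal W_*=w_*+\mathcal Z$ for some $w_*$.
- By their Section 5, $\sup_t\|w_t\|<\infty$ almost surely, and $x(s)^\top(w_t-w_*)\to0$ almost surely for each $s$ in a set $\mathcal S^+$ of full measure.

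Let $\Pi$ be the orthogonal projection onto $\mathcal Z$. A vector orthogonal to every $x(s)$ with $s\in\mathcal S^+$ lies in $\mathcal Z$. So finitely many of these features span a space containing $\mathcal Z^\perp$, and $(\mathrm{Id}-\Pi)(w_t-w_*)\to0$ almost surely.

It remains to show that $\Pi w_t$ converges. This sequence need not be constant, because the chain may visit $\mu$-null sets. However, $\Pi x=0$ almost everywhere, so $\Pi h\equiv0$. For $t\ge1$, put $g_t\doteq Pu_{w_t}(Y_t)$. Then

$$
\begin{aligned}
\Pi(w_{t+1}-w_t)={}&\alpha_t\Pi\big(u_{w_t}(Y_{t+1})-g_t\big)+\alpha_t\Pi(g_t-g_{t+1})\\
&+\alpha_t\Pi\big(Pu_{w_{t+1}}(Y_{t+1})-Pu_{w_t}(Y_{t+1})\big).
\end{aligned}
$$

The first terms are martingale differences whose conditional variances are almost surely summable. The second terms form a convergent series by summation by parts, since $g_t$ is bounded and $\alpha_t\downarrow0$. The third terms are $O(\alpha_t^2)$ on each bounded path. Thus $\Pi w_t$ converges, and $w_t$ converges to a point of $w_*+\mathcal Z$. ∎

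## Appendix C. Proofs in Section 5

**Proof of Lemma 4.** All sums run over $k\le t<l$. Put $J\doteq J_{k,l}$, $p_t\doteq\langle\nabla V(w_t),x_t\rangle$, and

$$
D\doteq\sum\alpha_te_t^2,\quad D'\doteq\sum\alpha_t\gamma_{t+1}e_t'^2,\quad Q\doteq B^2\sum\alpha_t^2\delta_t^2,\quad N\doteq B^2\sum\alpha_t^2\xi_{t+1}^2 .
$$

By (R1), $V(w_{t+1})\le V(w_t)+\alpha_t\delta_tp_t+B^2\alpha_t^2\delta_t^2$. If $S_t\in I$, then (R2) gives

$$
p_t(\gamma_{t+1}e_t'-e_t)\le\tfrac{1+\epsilon}2\gamma_{t+1}(e_t^2+e_t'^2)-(1-\epsilon)e_t^2 .
$$

If $S_t\notin I$, the same inequality holds after adding $3\Gamma M^2$ to the right side. Summing and using $\mathbb E_t\gamma_{t+1}\le\gamma$, we get

$$
V(w_l)\le V(w_k)+\sum\zeta_t+\Big(\tfrac{1+\epsilon}2\gamma-1+\epsilon\Big)D+\tfrac{1+\epsilon}2D'+Q+3\Gamma M^2J. \tag{9}
$$

*Bounding $D'$.* Note that $\alpha_t\gamma_{t+1}\le\epsilon/(32B^2)$. For $t\le l-2$, both $w_t$ and $w_{t+1}$ lie in $K$, so $|e_t'-e_{t+1}|\le B^2\alpha_t|\delta_t|$. Hence

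$$
e_t'^2\le(1+\epsilon)e_{t+1}^2+\tfrac2\epsilon B^4\alpha_t^2\delta_t^2 .
$$

By Assumption 2.2,

$$
\alpha_t\gamma_{t+1}e_t'^2\le(1+\epsilon)\beta\alpha_{t+1}e_{t+1}^2+\tfrac1{16}B^2\alpha_t^2\delta_t^2 .
$$

Now let $t=l-1$. If $S_l\notin I$, then $\alpha_t\gamma_le_t'^2\le\Gamma M^2J$. If $S_l\in I$, then

$$
|e_t'|\le B\|w_t-w_*\|\le B\|w_l-w_*\|+B^2\alpha_t|\delta_t|,
$$

and (1) gives $\alpha_t\gamma_le_t'^2\le\frac1{32}V(w_l)+\frac1{16}B^2\alpha_t^2\delta_t^2$. Altogether,

$$
D'\le(1+\epsilon)\beta D+\tfrac1{16}Q+\tfrac1{32}V(w_l)+\Gamma M^2J. \tag{10}
$$

*Bounding $Q$.* From $\delta_t^2\le3(\xi_{t+1}^2+\gamma_{t+1}^2e_t'^2+e_t^2)$ we get $Q\le3N+\frac{3\epsilon}{32}(D+D')$. Insert (10) and use $(1+\epsilon)\beta\le3$. The coefficient of $Q$ on the right is then below $\frac14$, so

$$
Q\le4N+\tfrac\epsilon2D+\tfrac1{32}V(w_l)+\Gamma M^2J. \tag{11}
$$

*Combining the bounds.* Since $\gamma+\beta=2-16\epsilon$ and $\beta\le2$,

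$$
\tfrac{1+\epsilon}2\big(\gamma+(1+\epsilon)\beta\big)-1+\epsilon\le(1+\epsilon)(1-8\epsilon)+2\epsilon-1+\epsilon\le-4\epsilon .
$$

Substituting (10) into (9) therefore gives

$$
V(w_l)\le V(w_k)+\sum\zeta_t-4\epsilon D+2Q+\tfrac1{32}V(w_l)+4\Gamma M^2J .
$$

By (11),

$$
\tfrac{29}{32}V(w_l)+3\epsilon D\le V(w_k)+\sum\zeta_t+8N+6\Gamma M^2J,
$$

which implies (7). ∎

## Appendix D. Proofs in Section 6

**Proof of Lemma 10.** Constants $C$ depend only on $\varphi$, $H$ and the inputs.

*First derivatives.* With probability tending to one, $\|W^i\|\le3\sqrt m$ for all $i$ and $\|a\|\le3\sqrt m$ at initialization. If $m\ge R^2$, these norms are at most $4\sqrt m$ on $\mathbb B(w_0,R)$. Fix a state, and let dots denote derivatives along a unit direction in weight space. Induction over the layers gives, on the ball,

$$
\|h^i\|\le C\sqrt m,\qquad\|\dot g^i\|+\|\dot h^i\|\le C,\qquad|\dot v|\le C .
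$$

This proves the upper bound in (i).

*Second derivatives.* We follow Liu et al. (2020). Let $b^i\doteq\partial v/\partial h^i$, and let $\odot$ denote the entrywise product. Then

$$
b^H=a/\sqrt m,\qquad b^{i-1}=(W^i)^\top\big(\varphi'(g^i)\odot b^i\big)/\sqrt m,
$$

so $\|b^i\|\le C$. The chain rule gives

$$
\ddot v=\frac{2\dot a^\top\dot h^H}{\sqrt m}+\sum_{i=1}^H\big\langle b^i,\varphi''(g^i)\odot\dot g^i\odot\dot g^i\big\rangle+\sum_{i=2}^H\frac{2\big\langle\varphi'(g^i)\odot b^i,\dot W^i\dot h^{i-1}\big\rangle}{\sqrt m}.
$$

Hence $|\ddot v|\le C(m^{-1/2}+\max_i\|b^i\|_\infty)$.

At initialization, $b^i$ is the image of $a/\sqrt m$ under a matrix of norm at most $C$ that depends only on the hidden weights. Given those weights, each coordinate of $b^i(w_0)$ is a centered Gaussian with variance at most $C/m$. A union bound gives $\|b^i(w_0)\|_\infty\to0$ in probability.

On the ball, $\|b^H(w)-b^H(w_0)\|\le R/\sqrt m$ and $\|g^i(w)-g^i(w_0)\|\le CR$. The recursion for $b^i$ then gives

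$$
\|b^{i-1}(w)-b^{i-1}(w_0)\|\le C\Big(\frac R{\sqrt m}+R\|b^i(w_0)\|_\infty+\|b^i(w)-b^i(w_0)\|\Big).
$$

So $\max_i\|b^i\|_\infty\to0$ in probability, uniformly on the ball. This proves (ii).

*The smallest singular value.* Let $G^i\doteq(\langle h^i(s),h^i(s')\rangle/m)_{s,s'}$ at initialization. The derivatives with respect to $a$ show that $X_{\mathcal S}X_{\mathcal S}^\top\succeq G^H$.

Given the previous layer, $G^i$ is an average of $m$ independent copies of $\varphi(g)\varphi(g)^\top$, with $g$ Gaussian in $\mathbb R^n$. Since $\varphi$ is Lipschitz, Chebyshev's inequality and induction give $G^i\to\Sigma^i$ in probability. Here $\Sigma^0_{ss'}\doteq y(s)^\top y(s')+1$ and

$$
\Sigma^i\doteq\mathbb E_{g\sim\mathcal N(0,\Sigma^{i-1})}\big[\varphi(g)\varphi(g)^\top\big].
$$

If $c^\top\Sigma^1c=0$, then $\sum_sc_s\varphi(u^\top y(s)+u_0)=0$ for all $(u,u_0)$. For continuous non-polynomial $\varphi$, the functions $y\mapsto\varphi(u^\top y+u_0)$ span a dense subspace of the continuous functions on any compact set (Leshno et al., 1993). The inputs are distinct, so $c=0$ and $\Sigma^1\succ0$.

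If $\Sigma^{i-1}\succ0$, then $g$ has full support. As $\varphi$ is not constant, $\Sigma^i\succ0$. Thus $\Sigma^H\succ0$, which gives the lower bound in (i).

Finally, given the hidden weights, $v_{w_0}\sim\mathcal N(0,G^H)$. It is therefore bounded in probability. ∎

## Appendix E. Proofs in Section 7

**Proof of Proposition 12.**

(a) Repeating a state brings $w_t$ arbitrarily close to its reward. Alternate sufficiently long blocks of the two states.

(b) Let $u\doteq x/\|x\|$, and choose $s_0$ with $u'(s_0)\ne0$. Solve the linear ODE

$$
z'=-\langle u',z\rangle u,\qquad z(s_0)=u'(s_0).
$$

Then $\langle u,z\rangle\equiv0$ and $z'(s_0)\ne0$. Choose $s_1$ with $\Delta\doteq\|z(s_1)-z(s_0)\|>0$. Let $\Pi_s\doteq\mathrm{Id}-u(s)u(s)^\top$. Since $z'$ is parallel to $u$ and $u$ is Lipschitz,

$$
\|\Pi_{s'}z(s)-z(s')\|=\Big\|\int_{s'}^s\Pi_{s'}z'(\tau)\,d\tau\Big\|\le C|s-s'|^2 .
$$

Repeating the state $s$ applies $\Pi_s$ to the current weight up to any prescribed error, because $\sum_t\alpha_t=\infty$. Start at $w_0=z(s_0)$, and sweep back and forth between $s_0$ and $s_1$. Use $N_k$ equally spaced states in sweep $k$, and apply each projection with error at most $N_k^{-2}$.

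Projections are nonexpansive, so sweep $k$ adds at most $(C+1)/N_k$ to the distance between the weight and the corresponding point of $z$. Choose $\sum_k(C+1)/N_k<\Delta/3$. Then $w_t$ comes within $\Delta/3$ of both $z(s_0)$ and $z(s_1)$ infinitely often.

(c) The approximator is $C^2$. With $\phi_s\doteq1/w+s\pi/3$, an update at state $s$ changes $w$ by

$$
\alpha_tw^{10}\big(\tfrac12\sin2\phi_s-6w\sin^2\phi_s\big).
$$

The three angles $2\phi_s$ are equally spaced around the circle. So one has sine at least $\frac12$, and one has sine at most $-\frac12$.

For $0<w\le\frac1{25}$, some state thus increases $w$ by at least $\alpha_tw^{10}/100$. For $0<w\le\frac1{20}$, some state decreases it by at least $\alpha_tw^{10}/4$, and no step exceeds $w^{10}$ in size. Start at $w_0=\frac1{25}$. Since $\sum_t\alpha_t=\infty$, we can drive $w_t$ above $\frac1{25}$ and then below $\frac1{25k}$, for $k=2,3,\dots$, while staying in $(0,\frac1{20}]$. ∎

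## References

A. Agazzi and J. Lu. Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. *Mathematical and Scientific Machine Learning*, 2022.

I. Amemiya and T. Ando. Convergence of random products of contractions in Hilbert space. *Acta Sci. Math. (Szeged)*, 26, 1965.

D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 274, 2018.

L. Baird. Residual algorithms: reinforcement learning with function approximation. *ICML*, 1995.

D. Brandfonbrener and J. Bruna. Geometric insights into the convergence of nonlinear TD learning. *ICLR*, 2020.

Q. Cai, Z. Yang, J. D. Lee, and Z. Wang. Neural temporal difference and Q learning provably converge to global optima. *Math. Oper. Res.*, 49, 2024.

S. Cayci, S. Satpathi, N. He, and R. Srikant. Sample complexity and overparameterization bounds for temporal-difference learning with neural network approximation. *IEEE Trans. Automat. Control*, 68, 2023.

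I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516, 2019.

L. Guo. Self-convergence of weighted least-squares with applications to stochastic adaptive control. *IEEE Trans. Automat. Control*, 41, 1996.

P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

M. Haltmeier, A. Leitão, and O. Scherzer. Kaczmarz methods for regularizing nonlinear ill-posed equations I: convergence analysis. *Inverse Probl. Imaging*, 1, 2007.

T. Jaakkola, M. I. Jordan, and S. P. Singh. On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation*, 6, 1994.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.

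B. Kirchheim, E. Kopecká, and S. Müller. Do projections stay close together? *J. Math. Anal. Appl.*, 350, 2009.

B. Kirchheim, E. Kopecká, and S. Müller. Monotone curves. *Math. Ann.*, 351, 2011.

W.-C. Lee and F. Orabona. A single stepsize suffices for unprojected linear TD(0): simultaneous robust and fast rates via Polyak–Ruppert averaging. arXiv:2606.24981, 2026.

M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

C. Liu, L. Zhu, and M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. *NeurIPS*, 2020.

X. Liu, Z. Xie, and S. Zhang. Linear Q-learning does not diverge in $L^2$: convergence rates to a bounded set. *ICML*, 2025.

S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019.

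M. Práger. On a principle of convergence in Hilbert space (in Russian). *Czechoslovak Math. J.*, 10, 1960.

R. E. Schapire and M. K. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning*, 22, 1996.

H. Settai, T. Kozuno, and S. Ito. On the convergence of semi-gradient TD: a mean field perspective. arXiv:2610.20014, 2026.

R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3, 1988.

R. S. Sutton, A. R. Mahmood, and M. White. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 17, 2016.

V. Tadić. On the convergence of temporal-difference learning with linear function approximation. *Machine Learning*, 42, 2001.

J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16, 1994.

J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 42, 1997.

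J. Wang and S. Zhang. Almost sure convergence of linear temporal difference learning with arbitrary features. *JMLR*, 27, 2026. arXiv:2409.12135.

J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, 8, 1973.

Z. Xie, X. Liu, R. Chandra, and S. Zhang. Finite sample analysis of linear temporal difference learning with arbitrary features. arXiv:2505.21391, 2025.

H. Yu. On convergence of emphatic temporal-difference learning. *COLT*, 2015.
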